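# Fixed Points of Spectral Ranking with a Quadratic Proximal Penalty Are PPAD-Complete

Claude

*Autonomous unpublished manuscript*

Yıldız et al. [2022] regress Plackett-Luce scores on sample features using ADMM. They carry out its score step by repeatedly computing the stationary distribution of a Markov chain whose rates depend on the current scores, and they leave the complexity of this inner iteration open. We show that, for the quadratic proximal penalty and with the penalty parameter part of the input, finding an approximate fixed point of the iteration is PPAD-complete. Hardness holds for pairwise comparisons and for the first call made from the uniform initialization. The number of comparisons, the penalty parameter, and the inverse accuracy are all polynomial in the number of samples. On the same datasets, unpenalized spectral ranking returns the maximum likelihood estimate in one step. The difficulty comes from the Markov chain formulation. The penalized likelihood itself is submodular, and we minimize it globally in time polynomial in the input length, the magnitudes of the parameters, and the inverse accuracy.

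**Additional Key Words and Phrases:** Plackett-Luce, spectral ranking, nonlinear Markov chains, ADMM, PPAD

## 1 INTRODUCTION

Spectral ranking algorithms read scores off the stationary distribution of a Markov chain that moves from losers to winners. Maystre and Grossglauser [2015] showed that the maximum likelihood estimate of the Plackett-Luce model has this form, for a chain whose rates depend on the scores. Their algorithm, Iterative Luce Spectral Ranking (ILSR), alternates between updating the rates and computing the stationary distribution.

Yıldız et al. [2022] brought this idea to *ranking regression*, where scores are functions of features. They split the problem with the Alternating Direction Method of Multipliers (ADMM). The observations then enter only through a *score step*, which minimizes the negative log-likelihood plus a proximal penalty. Their central theorem absorbs the penalty into additional transition rates, and the resulting analogue of ILSR is called ILSRX.

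One iteration of ILSRX is cheap. However, its complexity until convergence is left open [Yıldız et al. 2022, Section 3.6], and the convergence theorem for the outer loop assumes an exact score step. It is natural to ask whether ILSRX, perhaps with damping or a better starting point, always reaches a fixed point efficiently. We show that no polynomial-time algorithm can, unless Nash equilibria of two-player games are computable in polynomial time.

Our contributions, all for the quadratic penalty, are the following.

- We prove that finding an approximate fixed point of ILSRX is PPAD-complete (Theorem 3.4). The hard instances consist of polynomially many pairwise comparisons that fit the model exactly. They use uniform regression scores, a zero dual variable, a polynomially large penalty parameter, and inverse-polynomial accuracy.
- We prove that the score step can be solved to global optimality within any additive error $\varepsilon$, for every positive penalty parameter (Theorem 3.5). The time is polynomial in the input length, the parameter magnitudes, and $1/\varepsilon$. On our hard instances the optimization problem is therefore tractable, while the fixed-point problem that replaces it is PPAD-hard.
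- We give a two-sample example in which the optimum repels ILSRX for every penalty parameter covered by the guarantees of Yıldız et al. (Proposition 3.6). This needs no complexity assumption.

The hardness result is a worst-case statement about the spectral subroutine. It does not cover a fixed constant penalty parameter or the Kullback-Leibler penalty.

Section 2 covers earlier work and background. Section 3 presents the construction and the results, and Section 4 lists open problems. The longer proofs are in the appendices.

## 2 RELATED WORK AND TECHNICAL PRELIMINARY

### 2.1 Related Work

**Spectral Ranking.** Markov chain estimators for comparison data include Rank Centrality [Negahban et al. 2012], ILSR [Maystre and Grossglauser 2015], and accelerated spectral ranking [Agarwal et al. 2018]. Convergence rates of other likelihood iterations are studied by Vojnovic et al. [2020] and Han et al. [2026]. In these works, the negative log-likelihood is convex in the log-scores. The penalized chain is due to Yıldız et al. [2020, 2021, 2022]. We know of no earlier hardness result for its fixed points.

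**Complexity of Fixed Points.** Two-player Nash equilibrium is PPAD-complete [Chen et al. 2009]. In machine learning, Anagnostides et al. [2026a] prove PPAD-hardness for stable points of repeated retraining under distribution shift. In our setting the data are fixed and the update rule is prescribed, so a reduction can choose only the win counts and one scalar. We start from the hardness of min-max optimization, established by Bernasconi and Castiglioni [2026] and extended to quadratics by Bernasconi et al. [2026] and Anagnostides et al. [2026b].

**Borrowed Techniques.** Appendix A evaluates a circuit through penalties of decreasing weight, as do Fearnley et al. [2024] and Bernasconi et al. [2026]. It then passes from a box to a simplex in the manner of Ghosh and Hollender [2024]. Our dataset hides interactions of arbitrary sign under a uniform interaction that is constant on a simplex, an idea that goes back to Smale [1976]. Theorem 3.5 applies the known approach of minimizing a continuous submodular function by discretization [Bach 2019].

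### 2.2 Technical Preliminary

We write $(t)_+=\max(t,0)$, and denote the probability simplex by $\Delta_n$ and its relative interior by $\Delta_n^\circ$.

*2.2.1 The Score Step.* A dataset $\mathcal D$ on $n$ samples is an explicit list of $m$ observations $(c_\ell,A_\ell)$, in which sample $c_\ell$ is chosen from $A_\ell\subseteq[n]$. Its *comparison graph* has an arc from every $j\in A_\ell\setminus\{c_\ell\}$ to $c_\ell$. The negative log-likelihood of positive scores $\pi$ is
$$\mathcal L(\pi)=\sum_{\ell=1}^m\Big(\log\sum_{j\in A_\ell}\pi_j-\log\pi_{c_\ell}\Big).$$
Let $\tilde\pi$ be the current regression scores, $y$ the dual variable, and $\rho>0$ the penalty parameter. Up to an additive constant, the score step minimizes
$$\Phi(\pi)=\mathcal L(\pi)+\frac\rho2\|\pi-v\|_2^2,\qquad v=\tilde\pi-y/\rho. \tag{1}$$

*2.2.2 ILSRX.* Put $\sigma=\rho(\pi-v)$. The chain of Yıldız et al. [2022, Theorem 3.2] moves from $j$ to $i\ne j$ at rate
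$$\mu_{ji}(\pi)=\sum_{\ell:\,c_\ell=i,\ j\in A_\ell}\frac1{\sum_{t\in A_\ell}\pi_t}+\frac{2\pi_i(-\sigma_i)_+(\sigma_j)_+}{\sum_t\pi_t|\sigma_t|}. \tag{2}$$
We call the second term the *penalty rate*, and set it to zero when $\sigma=0$. If the comparison graph is strongly connected and $\pi\in\Delta_n^\circ$, the chain has a unique stationary distribution $T(\pi)\in\Delta_n^\circ$. ILSRX is the iteration $\pi\leftarrow T(\pi)$. Deleting the penalty rates gives ILSR.

*2.2.3 A Hard Problem.* The only hardness result we import is the following.

**Theorem 2.1** (Bernasconi et al. [2026, Theorem 4.1]). *The following problem is PPAD-hard for some inverse-polynomial $\varepsilon_0(d)$. Given a polynomial $f(w,z)$ of degree two in $2d$ variables, with coefficients in $[-1,1]$, find $w,z\in[0,1]^d$ such that*
$$-\partial_{w_j}f(w,z)\,(t-w_j)\le\varepsilon_0,\qquad \partial_{z_j}f(w,z)\,(t-z_j)\le\varepsilon_0$$
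*for all $j\in[d]$ and $t\in[0,1]$.*

We need this in a different form. Call $s\in\Delta_N$ an *$\eta$-equilibrium* of a cost matrix $C$ if $s^\top Cs\le\min_i(Cs)_i+\eta$.

**Lemma 2.2.** *For some inverse-polynomial $\eta(N)$, it is PPAD-hard to find an $\eta$-equilibrium of $C=S+pq^\top$, given a symmetric $S\in[-1,1]^{N\times N}$, $p\in[-1,1]^N$, and $q\in[2,5/2]^N$.*

The proof is in Appendix A.

## 3 THE COMPLEXITY OF PENALIZED SPECTRAL RANKING

### 3.1 Problem Formulation

We study the task of meeting the stopping rule of ILSRX by any means.

> **ILSRX Fixed Point.** Given a dataset with a strongly connected comparison graph, and rational $\rho>0$, $\tilde\pi$, $y$, and $\varepsilon\in(0,1)$, find $\pi\in\Delta_n^\circ$ with $\|T(\pi)-\pi\|_1\le\varepsilon$.

Using a relative $\ell_2$ test instead changes $\varepsilon$ by at most a factor polynomial in $n$.

To see how this problem differs from minimizing (1), compute the net flow into sample $i$. By (2),
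$$\sum_{j\ne i}(\pi_j\mu_{ji}-\pi_i\mu_{ij})=-\pi_i\Big(\partial_i\mathcal L+\alpha(\sigma_i)_+-(2-\alpha)(-\sigma_i)_+\Big),\qquad \alpha=\frac{2\sum_t\pi_t(-\sigma_t)_+}{\sum_t\pi_t|\sigma_t|}, \tag{3}$$
where $\alpha=1$ if $\sigma=0$.

At a stationary point of $\Phi$, scale invariance of $\mathcal L$ gives $\pi^\top\sigma=0$. Then $\alpha=1$ and (3) vanishes, as Yıldız et al. prove. A stationary point need not lie in the simplex, however. ILSRX imposes $\mathbf 1^\top\pi=1$ and lets $\alpha$ adjust. Our reduction exploits this feedback.

### 3.2 Key Technical Result: Encoding a Game in Pairwise Comparisons

Fix $S,p,q$ as in Lemma 2.2, with $N\ge2$. We use three small parameters,
$$\theta,\qquad\delta=\theta^4,\qquad\omega=\delta^3,$$
where $1/\theta$ is an integer. In this subsection and in Appendices B–D, $O(\cdot)$ hides a fixed polynomial in $N$ that does not depend on $\theta,S,p,q$. We assume throughout that $1/\theta$ exceeds a sufficiently large fixed polynomial in $N$.

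**Samples and Edges.** There are three kinds of samples.

- There are $N$ *strategies* $i\in[N]$.
- There are $n_A=\binom N2+2N$ *anchors*. Each pair of strategies $\{i,j\}$ is adjacent to an anchor $a_{ij}$. Each strategy $i$ is also adjacent to two private anchors $a_i$ and $a_i'$.
- There is one *hub*, denoted $0$, which is adjacent to every anchor.

Thus $n=N+n_A+1$. Let $\mathbf 1_a\in\{0,1\}^N$ indicate the strategies adjacent to anchor $a$. Set
$$k_{a_{ij}}=\frac1{N-1},\qquad k_{a_i}=\frac13,\qquad k_{a_i'}=\frac23,$$
so that $\sum_{a\sim i}k_a=2$ for every strategy $i$.

The data will fit the following scores $\phi$ exactly:
$$\phi_i=\omega,\qquad\phi_a=b:=\frac2{2-\theta},\qquad\phi_0=h:=n-n_Ab.$$
Note that $2-2/b=\theta$ and $h=N+1-O(\theta)$.

Strategies lose almost every comparison. Their scores will be near zero, and their balance equations will act as complementarity conditions. Each anchor is tied to the hub and moves slightly in response to its strategies, which couples the strategies through a symmetric matrix. Normalization then charges each strategy for the mass gained by its anchors, which produces the term $pq^\top$.

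**Tuning.** Define
$$P=h(h-1)+n_Ab(b-1),\qquad\Lambda=1+\frac nP,\qquad\chi=\frac{2b(b-1)}P,$$
$$\gamma=-\frac{2\Lambda}n\mathbf 1+\theta^2\Lambda p,\qquad\psi=-\theta^2\Lambda p-\theta\chi q,\qquad B=2+\frac{2\|\psi\|_\infty}{\theta^2}.$$
Here $\chi=O(\theta)$, so $\psi=O(\theta^2)$ and $B=O(1)$. Choose numbers $\nu_a$ that solve the linear equations
$$\sum_a\nu_ak_a^2\mathbf 1_a\mathbf 1_a^\top=\theta I-\theta^3S-\psi\mathbf 1^\top-\mathbf 1\psi^\top+B\theta^2\mathbf 1\mathbf 1^\top,\qquad\sum_a\nu_ak_a\mathbf 1_a=\theta q. \tag{4}$$

These equations have a positive solution. The off-diagonal entries determine the $\nu_{a_{ij}}$, and the choice of $B$ gives $\theta^2\le\nu_{a_{ij}}\le O(\theta^2)$. For each $i$, two independent equations remain:
$$\tfrac19\nu_{a_i}+\tfrac49\nu_{a_i'}=\theta+O(\theta^2),\qquad\tfrac13\nu_{a_i}+\tfrac23\nu_{a_i'}=\theta q_i+O(\theta^2).$$
Their solution is $\nu_{a_i}=(6q_i-9)\theta+O(\theta^2)$ and $\nu_{a_i'}=(9-3q_i)\theta/2+O(\theta^2)$. Since $q_i\in[2,5/2]$, every anchor satisfies $\theta^2\le\nu_a\le O(\theta)$.

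**The Dataset.** Give the edges symmetric weights
$$\kappa_{ia_i}=\tfrac13+\delta\gamma_i,\qquad\kappa_{ia}=k_a\ \text{ for the other anchors } a\sim i,\qquad\kappa_{a0}=\frac{h+b}{hb\,\nu_a},$$
each rounded to the nearest multiple of $\omega$. All weights lie in $[1/(2N),\,2/\theta^2]$.

Let $R=(2/\theta-1)/\omega^2$. For each ordered pair $(j,l)$ of adjacent samples, record $R\kappa_{jl}\phi_j$ comparisons in which $j$ beats $l$. These counts are positive integers. Finally, set
$$\rho=Rn^2,\qquad\tilde\pi=\mathbf 1/n,\qquad y=0.$$

**Balance Equations.** Rescale the scores as $z=n\pi$ and divide all rates by $Rn$. The rate from $l$ to $j$ contributed by the data becomes $\kappa_{jl}\phi_j/(z_j+z_l)$. By (3), the net flow into $j$ becomes
$$F_j(z)=\sum_{l\sim j}\kappa_{jl}\frac{\phi_jz_l-\phi_lz_j}{z_j+z_l}-z_j\hat\sigma_j, \tag{5}$$
where
$$\hat\sigma_j=\alpha(z_j-1)_+-(2-\alpha)(1-z_j)_+,\qquad\alpha=\frac{2\sum_lz_l(1-z_l)_+}{\sum_lz_l|z_l-1|}.$$
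Call $z$ *nearly balanced* if $z>0$, $\mathbf 1^\top z=n$, and $|F_j(z)|\le\omega$ for all $j$. Write $x=(z_i)_{i\in[N]}$ for the scores of the strategies, and $X=\sum_ix_i$.

The first lemma turns the stopping rule into approximate balance.

**Lemma 3.1.** *For every $\pi\in\Delta_n^\circ$, all entries of $T(\pi)$ are at least $\omega^6$. If $\|T(\pi)-\pi\|_1\le\omega^8$, then $n\pi$ is nearly balanced.*

The second confines all nearly balanced vectors to a region where (5) can be linearized.

**Lemma 3.2.** *If $z$ is nearly balanced, then $X=O(\delta)$, $z_0=h+O(\delta)$, and $z_a=b+O(\delta)$ for every anchor $a$.*

The third decodes the game.

**Lemma 3.3.** *If $z$ is nearly balanced, then $x/X$ is an $O(\theta)$-equilibrium of $S+pq^\top$.*

The proofs are in Appendices B, C, and D. Together they give our main result.

**Theorem 3.4.** *ILSRX Fixed Point is PPAD-complete. It remains PPAD-hard when all of the following hold:*

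1. *every observation is a pairwise comparison;*
2. *$\tilde\pi=\mathbf 1/n$ and $y=0$;*
3. *$\rho$ is an integer, and $m$, $\rho$, and $1/\varepsilon$ are bounded by a fixed polynomial in $n$;*
4. *all entries of $T(\pi)$ are at least $1/\mathrm{poly}(n)$, for every $\pi\in\Delta_n^\circ$;*
5. *ILSR returns the maximum likelihood estimate in one iteration from every starting point.*

*Proof.* Membership in PPAD is shown in Appendix E.

For hardness, apply the construction to an instance of Lemma 2.2. Choose $1/\theta$ polynomial in $N$ and large enough that the error in Lemma 3.3 is at most $\eta(N)$, and put $\varepsilon=\omega^8$. The construction takes polynomial time and satisfies items 1–3. By Lemmas 3.1 and 3.3, every solution yields an $\eta$-equilibrium. Item 4 is part of Lemma 3.1.

Without penalty rates, the chain is reversible with respect to $\phi$ for every $\pi$. ILSR therefore returns $\phi/\mathbf 1^\top\phi$ at once. This vector reproduces every empirical win frequency, so it maximizes the likelihood. ∎

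Item 2 describes the first call to ILSRX in Algorithm 1 of Yıldız et al. [2022], before any feature has been used. Item 4 shows that keeping the iterates an inverse-polynomial distance from zero does not help. The theorem applies to every algorithm for finding the fixed point, including damped, extrapolated, and Newton-type versions of the iteration.

### 3.3 The Score Step Without a Markov Chain

Yıldız et al. [2022, Theorem 3.3] address global optimality in the score step by requiring $\rho$ to be large. No such requirement is needed for tractability.

**Theorem 3.5.** *Given any dataset and rational $\rho>0$, $v$, and $\varepsilon\in(0,1)$, one can compute $\pi>0$ such that*
$$\Phi(\pi)\le\inf_{\pi'>0}\Phi(\pi')+\varepsilon\qquad\text{and}\qquad\max_i|\pi_i\,\partial_i\Phi(\pi)|\le\varepsilon,$$
*in time polynomial in the input length, $\rho$, $\|v\|_1$, and $1/\varepsilon$.*

The proof is in Appendix F. The output is not normalized, and the score step does not require it to be. On the instances of Theorem 3.4 the running time is polynomial in $n$.

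### 3.4 An Unconditional Example

A large penalty parameter can also prevent ILSRX from finding a fixed point that is easy to compute.

**Proposition 3.6.** *Suppose two samples beat each other once, $\tilde\pi=(1/2,1/2)$, and $y=0$. Then $\tilde\pi$ is the unique minimizer of $\Phi$. For $\rho>4$, ILSRX fails to converge from every starting point in $\Delta_2^\circ$ other than $\tilde\pi$.*

*Proof.* Both terms of (1) are minimized at $\tilde\pi$, the second uniquely. Let $\pi=(1/2+u,1/2-u)$ with $0<|u|<1/2$. Both data rates equal $1$. The penalty rate from the larger score to the smaller is $r=\rho|u|(1-2|u|)>0$. The next iterate therefore has
$$u'=-\operatorname{sign}(u)\,\frac r{4+2r}.$$
The iterates are nonzero and alternate in sign, so their only possible limit is $0$. But $|u'|/|u|\to\rho/4>1$ as $u\to0$. ∎

On this dataset, Theorems 3.3 and 3.4 of Yıldız et al. require $\rho\ge\epsilon^{-2}$ and $\rho>2\epsilon^{-2}$, respectively, where $\epsilon<1/2$ is their lower bound on the scores. Both conditions force $\rho>4$. There is no contradiction, because those theorems concern the exact score step.

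## 4 CONCLUSION

The Markov chain formulation of the quadratically penalized Plackett-Luce likelihood has PPAD-complete fixed points, even though the objective can be minimized globally at the same polynomial scales. Unless PPAD is easy, an efficiency guarantee for ILSRX must restrict the data or the penalty parameter, or change the fixed-point equation.

It remains open whether hardness persists for the Kullback-Leibler penalty, or for a constant penalty parameter such as $\rho=1$. It would also be useful to have a method with the guarantee of Theorem 3.5 whose iterations are as cheap as those of ILSRX.

## APPENDICES

## A PROOF OF LEMMA 2.2

Notation in this appendix is local, and $O(\cdot)$ hides a fixed polynomial in $d$.

For a vector field $V$ on a box, call $\xi$ a *$\beta$-solution* if, for every $j$:

- $V_j(\xi)\le\beta$ whenever $\xi_j$ is above its lower endpoint;
- $V_j(\xi)\ge-\beta$ whenever $\xi_j$ is below its upper endpoint.

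Change variables and scale $f$ in Theorem 2.1. It is then PPAD-hard to find a solution of $(\nabla_wf,-\nabla_zf)$ on $[-1,1]^{2d}$ at inverse-polynomial accuracy, even when all first partial derivatives of $f$ are at most $1/10$ in absolute value on $[-2,2]^{2d}$.

**Step 1: A Gradient Field with One Modified Coordinate.** Take variables $w\in[-1,1]^d$, $z\in[-2,2]^d$, and $t\in[-d-1,d+1]$. Add variables $a_j^\pm\in[0,1]$ for $1\le j\le d$, and $r_j^\pm,u_j^\pm\in[0,1]$ for $0\le j\le d$. Define the affine expressions
$$\hat r_0^\pm=\mp2t,\qquad\hat r_j^\pm=\pm z_j-1\quad(j\ge1),\qquad\hat u_j^\pm=r_j^\pm-\sum_{l>j}(r_l^++r_l^-).$$
For a small inverse-polynomial $\beta$, let
$$Q_0=f(w,z)+\sum_{j=1}^d\Big(tz_j+j\,a_j^+(1-z_j)+j\,a_j^-(1+z_j)\Big),$$
$$Q=Q_0+\frac\beta2\|r-\hat r\|_2^2+\frac{\beta^2}2\|u-\hat u\|_2^2,\qquad g=\sum_{j=0}^d(-1)^{d-j}(u_j^+-u_j^-).$$
Let $V$ equal $\nabla Q$, except that its $t$-coordinate is $-g$. We show that any $\beta^3$-solution of $V$ yields an $O(\beta)$-solution of the min-max problem. Write $\approx$ for equality up to $O(\beta)$.

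The conditions on $u$ give $u\approx\operatorname{clip}(\hat u)$, where clip denotes coordinatewise projection onto $[0,1]$. Since $\nabla_rQ=\beta(r-\hat r)+O(\beta^2)$, we also have $r\approx\operatorname{clip}(\hat r)$. The variables $w,z,a$ satisfy the solution conditions for $\nabla Q_0$ with some tolerance $\beta'=O(\beta)$.

For $0\le j\le d$,
$$t\ge j+\tfrac45\quad\Longrightarrow\quad r_j^-\approx1\ \text{ and }\ r_j^+\approx0. \tag{6}$$
For $j=0$ this follows from the definition of $\hat r_0^\pm$. For $j\ge1$, we have $\partial_{z_j}Q_0\ge t-j-1/10>\beta'$, which forces $z_j=-2$. The mirror statement holds for $t\le-j-4/5$.

Suppose $t=d+1$. By (6), $u_d^-\approx1$ and all other entries of $u$ are $\approx0$. Thus $V_t\approx1$, which is not allowed at an upper endpoint. The case $t=-d-1$ is symmetric. So $t$ is interior, and $g\approx0$.

Next suppose that $|z_j|>1+\beta'$ for some $j$, and let $J$ be the largest such index. We treat $z_J>0$; the other sign is symmetric. We have $r_l^\pm\approx0$ for $l>J$, and hence $u_J^+\approx r_J^+\approx z_J-1$.

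- If $z_J=2$, all other entries of $u$ are $\approx0$. Thus $g\approx(-1)^{d-J}$.
- If $z_J<2$, the conditions on $a$ force $a_J^+=1$ and $a_J^-=0$. Since $z_J$ is interior, $|\partial_{z_J}f+t-J|\le\beta'$, so $t\ge J-1/5$. By (6), $r_{J-1}^-\approx1$ and $r_{J-1}^+\approx0$. Hence $u_{J-1}^-\approx2-z_J$, and all entries of $u$ other than $u_J^+$ and $u_{J-1}^-$ are $\approx0$. Thus
$$g\approx(-1)^{d-J}\big((z_J-1)+(2-z_J)\big)=(-1)^{d-J}.$$

Both cases contradict $g\approx0$. Therefore $|z_j|\le1+\beta'$ for all $j$. It follows that $|g|\approx\min(1,2|t|)$, so $t\approx0$.

Every $z_j$ is now interior, so $\partial_{z_j}f\approx j(a_j^+-a_j^-)$. If $z_j<1-\beta'$, then $a_j^+=0$ and $\partial_{z_j}f\le O(\beta)$. If $z_j>-1+\beta'$, then $a_j^-=0$ and $\partial_{z_j}f\ge-O(\beta)$. Move each $z_j$ within $\beta'$ of $\pm1$ to that value. The resulting $(w,z)$ is an $O(\beta)$-solution, as claimed.

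**Step 2: From the Box to the Simplex.** Rescale the box to $[0,1]^D$, multiplying each coordinate of $V$ by the corresponding side length. Then $V$ is affine, and its matrix is a symmetric matrix plus a matrix with at most one nonzero row. Let $M=O(1)$, with $M\ge1$, bound $\|V\|_\infty$ on $[0,D]^D$.

Put $N=2D$. For $s\in\Delta_N$ and $j\in[D]$, let $\xi_j=Ds_j$ and $m_j=D(s_j+s_{D+j})$. For a small inverse-polynomial $\tau$, assign the costs
$$V_j(\xi)+\frac{2M}\tau m_j\ \text{ to strategy } j,\qquad\frac{2M}\tau m_j\ \text{ to strategy } D+j.$$
Suppose $s$ is *$\tau$-well-supported*, meaning that every strategy in its support has cost within $\tau$ of the minimum. Compare a supported strategy of the pair with largest $m_j$ to each strategy $D+l$. This gives $\max_jm_j-\min_jm_j\le\tau$. The $m_j$ average to $1$, so $|m_j-1|\le\tau$.

Set $\xi_j'=\xi_j/m_j\in[0,1]$, which is within $\tau$ of $\xi_j$. If $\xi_j'>0$, then $V_j(\xi)\le\tau$. If $\xi_j'<1$, then $V_j(\xi)\ge-\tau$. Hence $\xi'$ is an $O(\tau)$-solution of $V$.

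**Step 3: Normalization.** The cost matrix has the form $S_0+p_0q_0^\top+c_0\mathbf 1^\top$ with $S_0$ symmetric. Write $q_0=\lambda q-\lambda'\mathbf 1$ with $q\in[2,5/2]^N$ and polynomially bounded $\lambda,\lambda'$. The matrix becomes $S_0+\lambda p_0q^\top+c\mathbf 1^\top$ for some vector $c$. Adding $\mathbf 1c^\top$ shifts all costs equally, and $S_0+c\mathbf 1^\top+\mathbf 1c^\top$ is symmetric. Dividing by a polynomial bound gives the required form $C=S+pq^\top$.

Finally, in an $\eta$-equilibrium of $C$, the strategies whose cost exceeds the minimum by more than $\sqrt\eta$ have total mass at most $\sqrt\eta$. Deleting them and renormalizing gives an $O(\sqrt\eta)$-well-supported vector, as in Chen et al. [2009]. Choosing $\beta$, $\tau$, and $\eta$, in that order, as sufficiently small inverse polynomials completes the reduction. ∎

## B PROOF OF LEMMA 3.1

Let $z=n\pi$ and write $T(\pi)_j=\phi_jg_j$. For each edge, put
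$$c_{jl}=\frac{\kappa_{jl}\phi_j\phi_l}{z_j+z_l}\ge\frac\omega{2Nn}.$$
The rescaled penalty rates out of $j$ sum to $\alpha(z_j-1)_+\le2n$. In the balance equation of $T(\pi)$ at $j$, drop the nonnegative penalty inflow and divide by $g_j$. This gives
$$\sum_{l\sim j}c_{jl}\Big(\frac{g_l}{g_j}-1\Big)\le2n\phi_j.$$
Summing over $j$,
$$\sum_{\text{edges }\{j,l\}}c_{jl}\Big(\frac{g_l}{g_j}+\frac{g_j}{g_l}-2\Big)\le4n^2.$$
Every term is nonnegative, so $g_l/g_j=O(1/\omega)$ on each edge. Any two samples are joined by a path of at most four edges, and $\phi_l/\phi_j=O(1/\omega)$. Hence any two entries of $T(\pi)$ have ratio $O(\omega^{-5})$. Since the entries sum to one, each is at least $\omega^6$.

Now suppose $\|T(\pi)-\pi\|_1\le\omega^8$. Then $\pi_j\ge\omega^6/2$ for all $j$, so the entries of the rescaled generator $\mathcal G$ are $O(\theta^{-2}\omega^{-6})$. Since $T(\pi)^\top\mathcal G=0$,
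$$F(z)^\top=n\,(\pi-T(\pi))^\top\mathcal G.$$
Its entries are $O(\theta^{-2}\omega^2)$, and hence at most $\omega$ in absolute value. ∎

## C PROOF OF LEMMA 3.2

Put $r_a=z_a/b$, $r_0=z_0/h$, $e_a=r_a-r_0$, and $E=\max_a|e_a|$. Since $h+n_Ab=n$, normalization reads
$$r_0=1-\frac1n\Big(X+b\sum_ae_a\Big). \tag{7}$$
In particular, $r_0$ and all $r_a$ equal $1-X/n+O(E)$.

For a strategy $i$, define
$$G_i=\sum_{a\sim i}\frac{\kappa_{ia}}{r_a+x_i/b}+\hat\sigma_i.$$
Since $\sum_{a\sim i}\kappa_{ia}=2+O(\delta)$, equation (5) at $i$ gives
$$x_iG_i=\omega\sum_{a\sim i}\frac{\kappa_{ia}z_a}{z_a+x_i}-F_i\le4\omega. \tag{8}$$
Equation (5) at an anchor $a$ gives
$$e_a=\frac{z_a+z_0}{hb\,\kappa_{a0}}\Big[\sum_{i\sim a}\kappa_{ia}\frac{bx_i-\omega z_a}{z_a+x_i}-z_a\hat\sigma_a-F_a\Big], \tag{9}$$
where the sum is over adjacent strategies. The prefactor is $O(\nu_a)=O(\theta)$ and the bracket is $O(1)$. Hence $E=O(\theta)$.

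**Bounding $X$ by $E$.** If $x_i>1$, then $\hat\sigma_i\ge0$ and $G_i\ge1/n$, contradicting (8). So $x_i\le1$, and $\hat\sigma_i\ge-2(1-x_i)$. Using $1/t\ge2-t$ for $t>0$, together with $b>1$, we obtain
$$G_i\ge\sum_{a\sim i}\kappa_{ia}(2-r_a-x_i)-2(1-x_i)\ge\frac{2X}n-O(E+\delta).$$
Multiply by $x_i$, sum over $i$, and apply (8):
$$X\Big(\frac{2X}n-O(E+\delta)\Big)\le4N\delta^3.$$
Considering $X\le\delta$ and $X>\delta$ separately yields
$$X=O(E+\delta). \tag{10}$$

**Bounding $E$ by $X$.** By (10), $X=O(\theta)$. Then (7) gives $z_a\ge1/2$ and $z_0\ge2$, so the denominator of $\alpha$ is at least $2$. Moreover,
$$(1-z_a)_+\le(1-r_a)_+=O(X+E).$$
It follows that $\alpha=O(X+E)$ and $\hat\sigma_a=O(X+E)$.

The bracket in (9) is therefore $O(X+E+\omega)$, so $E=O(\theta(X+E+\omega))$. Absorbing the term $O(\theta E)$ gives $E=O(\theta(X+\omega))$. Substituting into (10) and absorbing $O(\theta X)$ gives $X=O(\delta)$, and then $E=O(\delta)$. The lemma follows from (7). ∎

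## D PROOF OF LEMMA 3.3

We keep the notation of Appendix C. Since $b-1\ge\theta/2$ and $\delta=\theta^4$, Lemma 3.2 shows that the samples with $z_j<1$ are exactly the strategies. Consequently,
$$\alpha=\frac{2X}P+O(\delta^2),\qquad z_a\hat\sigma_a=\chi X+O(\delta^2).$$

**Linearization.** The prefactor in (9) is $\nu_a(1+O(\delta))$, so
$$e_a=\nu_a\big(k_a\mathbf 1_a^\top x-\chi X\big)+O(\delta^2). \tag{11}$$
By (4), (7), (11), and the bounds $b=1+O(\theta)$ and $\chi\nu_a=O(\theta^2)$,
$$1-r_0=\frac{X+\theta q^\top x}n+O(\theta^2\delta). \tag{12}$$
Expanding $G_i$ to first order and using $2-2/b=\theta$,
$$G_i=\delta\gamma_i+\theta x_i-\sum_{a\sim i}k_ae_a+\alpha+2(1-r_0)+O(\delta^2).$$
By (4) and (11),
$$\theta x-\sum_ak_ae_a\mathbf 1_a=\theta^3Sx+X(\psi+\theta\chi q)+(\psi^\top x-B\theta^2X)\mathbf 1+O(\delta^2).$$
Substituting the definitions of $\gamma$ and $\psi$, we get
$$G=\theta^3Sx+\theta^2\Lambda(\delta-X)\,p+t\,\mathbf 1+O(\delta^2), \tag{13}$$
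where
$$t=-\frac{2\Lambda\delta}n+\psi^\top x-B\theta^2X+\alpha+2(1-r_0).$$
Since $2/P+2/n=2\Lambda/n$, equation (12) gives
$$t=\frac2n\Big(\Lambda(X-\delta)+\theta q^\top x\Big)+O(\theta^2\delta). \tag{14}$$

**Complementarity.** The sum in (8) is $2+O(\delta)$ and $|F_i|\le\omega$, so $G_i>0$ for all $i$. By (13), $t\ge-O(\theta^2\delta)$. Then (14) gives $X\ge\delta-O(\theta\delta)\ge\delta/2$.

Let $s=x/X$. By (8),
$$s^\top G\le4N\omega/X=O(\delta^2). \tag{15}$$
Together with (13), this gives $t\le O(\theta^2\delta)$. Thus $|t|=O(\theta^2\delta)$, and (14) becomes
$$\Lambda(\delta-X)=\theta q^\top x+O(\theta^2\delta).$$
Substituting into (13), and recalling that $\delta^2=\theta^4\delta$,
$$G=\theta^3X\,(S+pq^\top)s+t\,\mathbf 1+O(\theta^4\delta).$$
By (15) and $G_i>0$, we have $s^\top G-G_i\le O(\theta^4\delta)$ for every $i$. The term $t$ cancels in this difference. Dividing by $\theta^3X\ge\theta^3\delta/2$ gives $s^\top Cs-(Cs)_i\le O(\theta)$ for $C=S+pq^\top$. ∎

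## E PROOF OF MEMBERSHIP IN THEOREM 3.4

We use the following result of Etessami and Yannakakis [2010, Proposition 2.2]. Consider self-maps of explicitly given polytopes that are computable in polynomial time and have Lipschitz constant at most $2^{\mathrm{poly}}$ in the input length. Finding a point that such a map moves by at most a given rational amount is in PPAD.

Let $\zeta=\varepsilon/(4n)$ and $\Omega=\{\pi\in\Delta_n:\pi\ge\zeta\mathbf 1\}$. The map
$$\Psi(\pi)=(1-n\zeta)T(\pi)+\zeta\mathbf 1$$
sends $\Omega$ to itself, and it is computed exactly by solving a linear system. Since $\|\Psi(\pi)-T(\pi)\|_1\le\varepsilon/2$, any $\pi$ with $\|\Psi(\pi)-\pi\|_1\le\varepsilon/2$ solves our problem.

It remains to bound the Lipschitz constant on $\Omega$. The denominators of the data rates are at least $\zeta$. A penalty rate is continuous, has numerator at most $2\|\sigma\|_1^2$, and has denominator at least $\zeta\|\sigma\|_1$. On each orthant of $\sigma$, its partial derivatives in $(\pi,\sigma)$ are therefore bounded by a polynomial in $1/\zeta$ and $\|\sigma\|_1$. So all rates, and their Lipschitz constants, are at most $2^{\mathrm{poly}}$.

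By the Markov chain tree theorem, $T(\pi)_i$ is the total weight of spanning trees directed toward $i$, divided by the total over all roots. The weight of a tree is the product of its rates. The denominator is at least $1$, because the comparison graph is strongly connected and each of its arcs has rate at least $1$. Hence $T$, and with it $\Psi$, has Lipschitz constant at most $2^{\mathrm{poly}}$. ∎

## F PROOF OF THEOREM 3.5

Let $U=1+\|v\|_1$, and let $\zeta\in(0,1)$ be the reciprocal of an integer.

**A Small Grid Suffices.** Take any $\pi>0$. If $\|\pi\|_2>U$, rescale it to norm $U$. This preserves $\mathcal L$. It also does not increase the distance to $v$, since it is the projection onto a ball containing $v$.

We may therefore order the scores as $U\ge\pi_1\ge\dots\ge\pi_n$. Put $\pi_0=\pi_0'=U$ and
$$\pi_j'=\pi_{j-1}'\max(\pi_j/\pi_{j-1},\ \zeta).$$
Then $\zeta^nU\le\pi_j'\le U$ and $0\le\pi_j'-\pi_j\le\zeta U$. Also $\pi_j'/\pi_l'\le\pi_j/\pi_l+\zeta$ for all $j,l$. Hence $\Phi(\pi')\le\Phi(\pi)+\zeta(mn+2\rho nU^2)$.

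Now round each $\pi_j'$ down to the form $U(1+\zeta)^{-k_j}$, with an integer $0\le k_j\le k_{\max}:=n/\zeta^2$. This is possible because $(1+\zeta)^{-k_{\max}}\le2^{-n/\zeta}\le\zeta^n$. Rounding increases $\Phi$ by at most $\zeta(m+2\rho nU^2)$. The minimum over this grid is thus within $\zeta(2mn+4\rho nU^2)$ of $\inf\Phi$.

**Minimizing over the Grid.** For $i\ne j$,
$$\partial_i\partial_j\Phi=-\sum_{\ell:\ i,j\in A_\ell}\Big(\sum_{t\in A_\ell}\pi_t\Big)^{-2}\le0.$$
As a function of $k\in\{0,\dots,k_{\max}\}^n$, $\Phi$ therefore has nonpositive mixed second differences. That is, it is submodular.

To obtain rational values, evaluate $\Phi$ to within an error $\xi$ and subtract $2\xi(\sum_jk_j)^2$. The evaluation errors raise each unit mixed difference by at most $4\xi$, and the subtracted term lowers it by $4\xi$. Submodularity is preserved.

The map $k\mapsto\{(j,t):1\le t\le k_j\}$ identifies the grid with a family of subsets of a set of size $nk_{\max}$ that is closed under union and intersection. A submodular function on such a family can be minimized in polynomial time [Schrijver 2000]. The minimizer found is within $2\xi(1+n^2k_{\max}^2)$ of the grid optimum of $\Phi$. Choosing $\zeta$ and then $\xi$ gives any additive error $\varepsilon'$, in time polynomial in the input length, $\rho$, $U$, and $1/\varepsilon'$.

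**Stationarity.** Let $\pi\in(0,U]^n$ be the output and put $H=m+18\rho U^2$. For $|t|\le1$, the function $t\mapsto\Phi(\pi_1,\dots,e^t\pi_i,\dots,\pi_n)$ has second derivative at most $H$. Taking a step of length $t\le1$ in its descent direction and using $\varepsilon'$-optimality gives
$$|\pi_i\,\partial_i\Phi(\pi)|\le\frac{\varepsilon'}t+\frac{Ht}2.$$
The choices $t=\varepsilon/H$ and $\varepsilon'=\varepsilon^2/(2H)$ give both claims. ∎
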